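\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Population Boundaries\\
for Cost Sharing with Hidden Time Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator pays a fixed cost for each date on which it provides service and divides the total among customers with time windows. A coalition may try to lower its combined payment by reporting narrower windows. Pourpouneh and Rajabighamchi proved that a core-selecting rule can prevent this exactly when there are at most three customers, if windows can be narrowed at both ends, and exactly when there are at most five, if all left endpoints or all right endpoints are verified.

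We give a short, self-contained proof of both boundaries. A single greedy rule attains them, and it suffices to examine a change of report by one customer. The two impossibility results follow from one observation about odd chains of intervals. As in the original, they hold under arbitrarily small concealment, and the four-customer impossibility needs only Pareto contraction-proofness.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a laboratory tests samples in batches, and that a run costs the same however many samples it contains. Each client states when her sample will be available and by when it must be tested. The laboratory schedules as few runs as possible and wants a bill in the core, so that no group of clients would save by ordering runs of its own. A client can always claim a tighter window than she has. Can the bill be designed so that no group gains from such claims?

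\citet{pr2026} introduced this problem and showed that the answer depends on the number $n$ of customers. They call a rule coalitionally contraction-proof (CCP) if the customers who narrow their windows never lower their joint payment, and strongly so (SCCP) if this remains true when they pool payments with truthful customers. Their main result consists of two boundaries, each valid for both requirements. When either end of a window can be moved, a core-selecting rule meeting the requirement exists if and only if $n\leq3$. When only left ends, or only right ends, can be moved, one exists if and only if $n\leq5$.

Most of the original proof concerns existence. It treats $n\leq 2$ directly, analyzes a four-case rule for $n=3$ through two geometric monotonicity lemmas, and analyzes another rule for $n\leq5$ by cases on how many customers stop paying and where two runs of the rule first differ.

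We use one rule throughout. It charges the customer whose window opens last, called the \emph{anchor}, and then applies the earliest-deadline greedy procedure to the customers who cannot be served with her. A coalition can make its contractions one after another, so we may assume that just one customer contracts. If she is the anchor afterwards, the coalition cannot gain, for any $n$. If she is not, the anchor is unchanged and can be set aside. For $n\leq3$ this leaves at most two customers. For $n\leq5$ with verified deadlines, the first greedy choice can be set aside too, which leaves at most three. In both cases a few lines finish the proof.

For impossibility we keep the original examples, with small changes, and shorten their verification. Alternate members of an odd chain of intervals must each pay for a whole date. This fact replaces the determination of six cores and the separate arguments for larger populations.

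Section~\ref{sec:literature} identifies what we take from earlier work, and Section~\ref{sec:model} gives the definitions. The two boundaries are proved in Sections~\ref{sec:twosided} and~\ref{sec:onesided}. Section~\ref{sec:robustness} treats small concealment and approximate incentives, and Section~\ref{sec:conclusion} concludes.

\section{Related Literature}\label{sec:literature}

The closest work is \citet{pr2026}, whose Theorems~4.6 and~5.4 are the boundaries proved here. We know of no other proof of them. We assume none of that paper's results, but we borrow several of its ideas. Whenever two or more dates are needed, our rule agrees, up to tie-breaking, with its extremal-endpoint rule, which makes our first selection last and is used there only on the one-sided domains. Lemma~\ref{lem:core} and the last assertion of Lemma~\ref{lem:unilateral} adapt the proof of its Theorem~4.1. Comparing the numbers of customers who start and stop paying is a step in its Theorem~5.2, and our counterexamples are variants of those in its Theorems~4.5 and~5.3. The simplification comes from reducing to one contracting customer, choosing the anchor first, and noticing that the same rule then settles the two-sided case.

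For a fixed profile, the cost game is a minimum-coloring game of the kind studied by \citet{deng1999}, who relate core allocations to linear programming duality; see also \citet{bietenhader2006}. The duality relevant here, commonly attributed to Gallai, equates the least number of points meeting a finite family of intervals with the largest number of disjoint members. Its classical greedy proof is repeated in Lemma~\ref{lem:core}.

Changing reports one agent at a time is a standard device in the study of group incentives. For instance, it underlies the equivalence of group strategy-proofness with strategy-proofness and nonbossiness in assignment problems \citep{papai2000}. The conflict between the core and monotonicity is also familiar. For general cooperative games, \citet{young1985} showed that no core selection is coalitionally monotonic with five or more players, and \citet{housmanclark1998} lowered the number to four. Those theorems concern changes in the worth of a single coalition and are not used below.

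\section{Model and Notation}\label{sec:model}

We follow the terminology of \citet{pr2026}. A \emph{profile} $I$ assigns a nonempty compact interval $I_i=[\ell_i,r_i]\subseteq\mathbb R$ to each customer $i\in N=\{1,\ldots,n\}$. A date \emph{serves} the customers whose intervals contain it, and $\tau_I(S)$ is the least number of dates that together serve $S\subseteq N$. Each date costs $F>0$. Measuring money in units of $F$, we take $F=1$.

A \emph{rule} $x$ assigns payments $x(I)\in\mathbb R^N$ to every profile. Write $x_S(I)=\sum_{i\in S}x_i(I)$. The rule is \emph{core-selecting} if, at every profile, $x_N(I)=\tau_I(N)$ and $x_S(I)\leq\tau_I(S)$ for all $S\subseteq N$. The constraints for $N\setminus\{i\}$ and $\{i\}$ then give
\begin{equation}\label{eq:bounds}
0\leq\tau_I(N)-\tau_I(N\setminus\{i\})\leq x_i(I)\leq1.
\end{equation}

A \emph{contraction} $I\to J$ is a pair of profiles with $J_i=[\ell_i',r_i']\subseteq I_i$ for all $i$. Its set of \emph{contracting customers} is $D(I,J)=\{i:J_i\neq I_i\}$. Dates that serve everyone at $J$ also do so at $I$, and hence
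\begin{equation}\label{eq:cost}
\tau_I(N)\leq\tau_J(N).
\end{equation}
The \emph{two-sided} domain admits all contractions. The \emph{left-only} domain admits those that fix every right endpoint, and the \emph{right-only} domain those that fix every left endpoint. On a given domain, a rule is
\begin{itemize}
\item \emph{SCCP} if $x_C(J)\geq x_C(I)$ for every admissible $I\to J$ and every coalition $C\supseteq D(I,J)$;
\item \emph{CCP} if this inequality holds for every admissible $I\to J$ and $C=D(I,J)$;
\item \emph{Pareto contraction-proof} if no admissible $I\to J$ has $x_i(J)\leq x_i(I)$ for all $i\in D(I,J)$, with at least one inequality strict.
\end{itemize}
Each requirement implies the next. The strongest has the advantage that it can be checked one customer at a time.

\begin{lemma}[One contraction at a time]\label{lem:one}
On any of the three domains, a rule is SCCP provided that $x_C(J)\geq x_C(I)$ whenever $I\to J$ is admissible, $D(I,J)=\{k\}$, and $k\in C$.
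\end{lemma}

\begin{proof}
Given any admissible $I\to J$ and $C\supseteq D(I,J)$, replace $I_k$ by $J_k$ for one $k\in D(I,J)$ after another. Each step is an admissible contraction by a single member of $C$, so no step lowers $x_C$.
\end{proof}

\section{Two-Sided Domain}\label{sec:twosided}

We begin with the rule and two lemmas about it. They hold for every $n$ and will be used again for the one-sided domains.

\subsection{Core selection and unilateral contractions for all \texorpdfstring{$n$}{n}}

The \emph{anchored greedy rule} $x^*$ treats a profile $I$ as follows, with all ties broken in favor of the smaller index.
\begin{enumerate}
\item The \emph{anchor} is the customer with the largest left endpoint. Call this endpoint $t$.
\item Scan the customers with $r_i<t$ in increasing order of $r_i$. \emph{Select} a customer unless her interval contains the right endpoint of someone already selected. Let $G(I)$ be the set of selected customers.
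\item The anchor and the members of $G(I)$ pay $1$ each. The others pay $0$.
\end{enumerate}
The anchor is not scanned, so she does not belong to $G(I)$.

\begin{lemma}[Core selection]\label{lem:core}
The rule $x^*$ is core-selecting. In particular, $|G(I)|=\tau_I(N)-1$.
\end{lemma}

\begin{proof}
A selected interval begins after all previously selected intervals end, and it ends before $t$. The paying customers thus have pairwise disjoint intervals, which gives $x^*_S(I)\leq\tau_I(S)$ for every $S$. The date $t$ serves all customers who are not scanned, and the right endpoints of the selected customers serve all who are. Hence $\tau_I(N)\leq1+|G(I)|=x^*_N(I)$.
\end{proof}

\begin{lemma}[Unilateral contractions]\label{lem:unilateral}
Let $I\to J$ be a contraction with $D(I,J)=\{k\}$.
\begin{enumerate}
\item[(a)] If $k$ is the anchor at $J$, then $x^*_C(J)\geq x^*_C(I)$ for every coalition $C$ containing $k$.
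\item[(b)] Otherwise, the anchor and her interval are the same at both profiles, $|G(I)|\leq|G(J)|$, and $k\in G(I)$ implies $k\in G(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t$ be the largest left endpoint at $I$. Left endpoints do not decrease, so $r_k\geq r_k'\geq\ell_k'\geq t$. The customers whose intervals end before $t$ are therefore the same at both profiles and have the same intervals. They form the whole scan at $I$ and an initial part of the scan at $J$. Thus $G(I)\subseteq G(J)$, and
\[
x^*_C(J)=1+|C\cap G(J)|\geq1+|C\cap G(I)|\geq x^*_C(I).
\]

(b) The anchor at $J$ has the same interval at $I$, where no rival has a larger left endpoint than at $J$. So she is also the anchor at $I$. Lemma~\ref{lem:core} and \eqref{eq:cost} give $|G(I)|\leq|G(J)|$. Finally, let $k\in G(I)$. Since $r_k'\leq r_k$, she is scanned at $J$, in the same position or earlier. Everyone selected before her at $J$ was therefore selected before her at $I$. Their right endpoints lie outside $I_k$, hence outside $J_k$, and so $k\in G(J)$.
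\end{proof}

\subsection{Population boundary}

\subsubsection{Possibility for \texorpdfstring{$n\leq3$}{n <= 3}}

\begin{theorem}[Two-sided possibility]\label{thm:three}
For $n\leq3$, the rule $x^*$ is SCCP on the two-sided domain.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:one} and~\ref{lem:unilateral}, we may assume that $D(I,J)=\{k\}\subseteq C$ and that both profiles have the same anchor $a\neq k$. Her payment does not change. As $N\setminus\{a\}$ has at most two members, $C\setminus\{a\}$ is either $N\setminus\{a\}$ or $\{k\}$. By Lemma~\ref{lem:unilateral}(b), neither of these groups pays less at $J$.
\end{proof}

\subsubsection{Impossibility for \texorpdfstring{$n\geq4$}{n >= 4}}

A list of distinct customers is a \emph{chain} at $I$ if the interval of each member meets those of her immediate neighbors in the list and that of no other customer in $N$.

\begin{lemma}[Odd chains]\label{lem:chain}
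If $(i_1,\ldots,i_{2s+1})$ is a chain at $I$, then every core-selecting rule charges $1$ to each of $i_1,i_3,\ldots,i_{2s+1}$ at $I$.
\end{lemma}

\begin{proof}
Let $R$ be the set of customers outside the chain. The $s+1$ intervals in odd positions are disjoint from one another and from those of $R$, so $\tau_I(N)\geq\tau_I(R)+s+1$. If a customer $i$ in an odd position is removed, the rest of the chain splits into $s$ pairs of neighbors, so $\tau_I(N\setminus\{i\})\leq\tau_I(R)+s$. Now apply \eqref{eq:bounds}.
\end{proof}

Fix $0<\rho<1/2$ and give the first four customers the intervals
\[
\begin{array}{c|cccc}
 &1&2&3&4\\ \hline
J   &[0,1-\rho]&[1,2]     &[2,3]     &[3+\rho,4]\\
I^A &[0,1]     &[1,2]     &[2-\rho,3]&[3+\rho,4]\\
I^B &[0,1-\rho]&[1,2+\rho]&[2,3]     &[3,4]
\end{array}
\]
Any further customer $h$ has the interval $[2h,2h+1]$ in all three profiles. Then $I^A\to J$ and $I^B\to J$ are contractions by $A=\{1,3\}$ and $B=\{2,4\}$, respectively.

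\begin{theorem}[Two-sided impossibility]\label{thm:four}
For $n\geq4$, no core-selecting rule is Pareto contraction-proof on the two-sided domain.
\end{theorem}

\begin{proof}
Suppose that $x$ is such a rule. Since $(1,2,3)$ is a chain at $I^A$, both members of $A$ pay $1$ there. Since $(2,3,4)$ is a chain at $I^B$, both members of $B$ pay $1$ there. By \eqref{eq:bounds} none of the four pays more at $J$, so by Pareto contraction-proofness none pays less. Together they pay $4$ at $J$, although the three dates $0,2,4$ serve them. This violates the core.
\end{proof}

Lemma~\ref{lem:core} and Theorem~\ref{thm:three} give existence under the strongest of the three requirements, and Theorem~\ref{thm:four} gives nonexistence under the weakest. This proves the first boundary.

\begin{theorem}[Two-sided boundary; \citealp{pr2026}]\label{thm:boundary-two}
On the two-sided domain, each of SCCP, CCP, and Pareto contraction-proofness is satisfied by some core-selecting rule if and only if $n\leq3$.
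\end{theorem}

\section{One-Sided Domains}\label{sec:onesided}

Reversing time preserves all coalition costs and exchanges the two one-sided domains. We therefore work with left-only contractions.

\subsection{Possibility for \texorpdfstring{$n\leq5$}{n <= 5}}

\begin{theorem}[One-sided possibility]\label{thm:five}
For $n\leq5$, the rule $x^*$ is SCCP on the left-only domain.
\end{theorem}

\begin{proof}
As before, we may assume that $D(I,J)=\{k\}\subseteq C$ and that Lemma~\ref{lem:unilateral}(b) applies. Right endpoints are fixed, so both scans visit the same customers in the same order, and they make the same decisions before reaching $k$. A selected customer affects later decisions only through her right endpoint. Hence no payment changes unless that of $k$ does, and by Lemma~\ref{lem:unilateral}(b) hers can only rise from $0$ to $1$.

Suppose that it does. The anchor and the first customer scanned pay at both profiles, so at most $n-2\leq3$ payments change. Since $|G(I)|\leq|G(J)|$, at least as many rise as fall. Thus at most one payment falls, by $1$, and the rise in the payment of $k\in C$ makes up for it.
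\end{proof}

\subsection{Impossibility for \texorpdfstring{$n\geq6$}{n >= 6}}

Again fix $0<\rho<1/2$, and give the first six customers the intervals
\[
\begin{array}{c|cccccc}
 &1&2&3&4&5&6\\ \hline
J   &[0,1-\rho]&[1,2]     &[2,3]     &[3,4]     &[4,5]     &[5+\rho,6]\\
I^A &[0,1-\rho]&[1-\rho,2]&[2-\rho,3]&[3,4]     &[4-\rho,5]&[5+\rho,6]\\
I^B &[0,1-\rho]&[1,2]     &[2,3]     &[3-\rho,4]&[4,5]     &[5,6]
\end{array}
\]
Any further customer $h$ has $[2h,2h+1]$ throughout. Now $I^A\to J$ and $I^B\to J$ are left-only contractions by $A=\{2,3,5\}$ and $B=\{4,6\}$, respectively.

\begin{theorem}[One-sided impossibility]\label{thm:six}
For $n\geq6$, no core-selecting rule is CCP on the left-only domain.
\end{theorem}

\begin{proof}
Suppose that $x$ is such a rule. Since $(1,\ldots,5)$ is a chain at $I^A$, customers $3$ and $5$ pay $1$ there, and customer $2$ pays at least $0$ by \eqref{eq:bounds}. Since $(2,\ldots,6)$ is a chain at $I^B$, customers $4$ and $6$ pay $1$ there. By CCP,
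\[
x_{A\cup B}(J)\geq x_A(I^A)+x_B(I^B)\geq4.
\]
But the three dates $2,4,6$ serve $A\cup B$ at $J$, so the core is violated.
\end{proof}

Lemma~\ref{lem:core} and Theorems~\ref{thm:five} and~\ref{thm:six}, together with time reversal, prove the second boundary.

\begin{theorem}[One-sided boundary; \citealp{pr2026}]\label{thm:boundary-one}
On the left-only domain, and likewise on the right-only domain, each of SCCP and CCP is satisfied by some core-selecting rule if and only if $n\leq5$.
\end{theorem}

\section{Robustness}\label{sec:robustness}

\subsection{Small concealment}

In both constructions, a contracting customer removes a piece of length $\rho$ from an interval of length at least $1$. She therefore hides at most a fraction $\rho$ of it. As $\rho$ can be arbitrarily small, Theorems~\ref{thm:four} and~\ref{thm:six} remain true under any positive cap on the fraction that a customer may hide.

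\subsection{Approximate incentives with an exact core}

The following by-product is not needed for the boundaries. A rule is \emph{$\delta$-CCP} if no admissible contraction lowers the joint payment of the contracting customers by more than $\delta$. For core-selecting rules, the bounds of \citet[Section~6]{pr2026} read $2\delta\geq\lfloor n/4\rfloor$ on the two-sided domain and $2\delta\geq\lfloor n/6\rfloor$ on the one-sided domains. They come from disjoint copies of the small examples and extend to approximate cores. For the exact core, lengthening the chain gives more.

\begin{proposition}[Long chains]\label{prop:approx}
A core-selecting $\delta$-CCP rule requires $2\delta\geq\lfloor n/2\rfloor-1$ on the two-sided domain with $n\geq4$, and $2\delta\geq\lfloor n/2\rfloor-2$ on either one-sided domain with $n\geq6$.
\end{proposition}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and $0<\rho<1/2$. Put $J_1=[0,1-\rho]$, $J_{2m}=[2m-1+\rho,2m]$, and $J_i=[i-1,i]$ for $1<i<2m$. If $n$ is odd, put $J_n=[2n,2n+1]$. For $S\in\{A,B\}$ as specified below, obtain $I^S$ from $J$ by extending the interval of each member of $S$ by $\rho$. In both cases $(1,\ldots,2m-1)$ is a chain at $I^A$ and $(2,\ldots,2m)$ is a chain at $I^B$, so Lemma~\ref{lem:chain} applies.

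On the two-sided domain, take $A=\{1,3,\ldots,2m-1\}$ and $B=\{2,4,\ldots,2m\}$. Extend to the right for customers $1$ and $2$, and to the left for the others. Then $x_A(I^A)=x_B(I^B)=m$. The dates $0,2,\ldots,2m$ serve $A\cup B$ at $J$, so $2m-2\delta\leq x_{A\cup B}(J)\leq m+1$.

On the left-only domain, take $A=\{2\}\cup\{3,5,\ldots,2m-1\}$ and $B=\{4,6,\ldots,2m\}$, and always extend to the left. Then $x_A(I^A)$ and $x_B(I^B)$ are at least $m-1$. The dates $2,4,\ldots,2m$ serve $A\cup B$ at $J$, so $2(m-1)-2\delta\leq x_{A\cup B}(J)\leq m$. Time reversal gives the right-only case.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

The three-customer rule of \citet{pr2026} treats customers symmetrically, whereas $x^*$ breaks ties by index. Symmetry is easily restored. Core selection and SCCP are linear conditions, so averaging $x^*$ over the $n!$ tie-breaking orders gives an anonymous core-selecting rule for which Theorems~\ref{thm:three} and~\ref{thm:five} still hold.

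The proof also accounts for the numbers three and five. Once the anchor is set aside, the greedy scan lowers neither the payment of the contracting customer nor the total. For two remaining customers, this covers every coalition, which gives $3=1+2$. With verified deadlines the first customer scanned is fixed as well, and a gain would require two payments to fall and hence two to rise. Three remaining customers are too few for that, which gives $5=1+1+3$. With one more customer in either setting, two odd chains rule out every core-selecting rule.

\end{document}
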